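\documentclass[11pt]{article}

\usepackage{fullpage,amsmath,amssymb,cite}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Fact}{Fact}
\newenvironment{proof}{\noindent {\textbf{Proof }}}{$\Box$ \medskip}

\newcommand\mbR{\mathbb{R}}
\newcommand\mbC{\mathbb{C}}
\newcommand\mbF{\mathbb{F}}
\newcommand\mcC{\mathcal{C}}
\newcommand\av{\mathbf{E}}
\newcommand\one{\mathbf{1}}
\newcommand\ii{\mathrm{i}}
\newcommand\tr{\operatorname{Tr}}
\newcommand\re{\operatorname{Re}}
\newcommand\im{\operatorname{Im}}
\newcommand\inc{\operatorname{inc}}
\newcommand\diag{\operatorname{diag}}
\newcommand\dist{\operatorname{dist}}
\newcommand\ket[1]{| #1 \rangle}
\newcommand\bra[1]{\langle #1 |}
\newcommand\qip[2]{\langle #1 | #2 \rangle}

\begin{document}
\title{\bf The Copy Complexity of Testing Quantum Correlated Equilibria}
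\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Zhang's model of quantum strategic games, a state shared by the players is a quantum correlated equilibrium if nobody gains by a local operation. We answer a question posed together with the model:
\begin{quote}
\emph{How many copies of a state does it take to check that it is an equilibrium?}
\end{quote}
The game is known and has payoffs in $[0,1]$. The tester may measure the copies jointly. It must accept exact equilibria and reject states on which some player can gain more than $\epsilon$. For $n\times n$ games with $n$ large and $\epsilon\le 1/20$, the worst-case answer is $\Theta(n^2/\epsilon^2)$.
\begin{enumerate}
\item For $k$ players with at most $n$ strategies each, $O(n(n+\log k)/\epsilon^2)$ copies suffice, although the state can have dimension $n^k$.

\item $\Omega(n^2/\epsilon^2)$ copies are necessary already for separable states in a constant-sum $n\times O(\log n)$ game. For $\epsilon$ below a smaller absolute constant, the same bound holds in an $n\times n$ game even if the state is promised to be the superposition $\sum_s\sqrt{p(s)}\ket{s}$ of an exact classical correlated equilibrium $p$. So checking whether an equilibrium survives superposition costs as much as learning all of $p$, whereas checking $p$ itself is known to take only $O(n\log n/\epsilon^2)$ samples.
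\end{enumerate}
\end{abstract}

\section{Introduction}\label{sec: intro}

\subsection{Correlated equilibria and their verification}
A correlated equilibrium \cite{Aum74} is a distribution of private recommendations that every player is willing to follow. This willingness depends on the distribution, which the players do not see. They see only its samples. It is therefore natural to ask how many rounds one must observe before trusting the device that makes the recommendations.

Babichenko, Barman and Peretz \cite{BBP17} studied this question for classical games. For $k$ players with $n$ strategies each, they showed that $O((n\log n+\log k)/\epsilon^2)$ samples suffice to detect a deviation worth $\epsilon$, and that $\Omega(\sqrt n)$ are necessary. Thus for two players, testing is cheaper than learning the $n^2$ probabilities by a factor of almost $n$.

\subsection{Quantum games}
Zhang \cite{Zha10} introduced a model in which the recommendations form a quantum state $\rho$. Each player may apply any quantum operation to her part before it is measured in the computational basis, and the outcome is scored by the classical game. The state is a \emph{quantum correlated equilibrium} (QCE) if no such operation is profitable.

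A main finding of \cite{Zha10} is that the statistics of honest play do not certify a QCE. There are correlated equilibria $p$ whose superposition $\ket{\psi(p)}=\sum_s\sqrt{p(s)}\ket s$ allows a player to raise her payoff from nearly $0$ to nearly $1$. A source of quantum recommendations thus needs a test of its own. The ninth open problem of \cite{Zha10} asks for the number of copies that such a test requires.

\subsection{Our Results}

\subsubsection{Model}
All games are \emph{normalized}, meaning that payoffs lie in $[0,1]$. A state is an $\epsilon$-QCE if no player can gain more than $\epsilon$ by a local operation. An \emph{$\epsilon$-tester} for a game receives copies of an unknown state. It accepts every QCE, and rejects every state that is not an $\epsilon$-QCE, in each case with probability at least $2/3$. This is the quantum form of the test for exact equilibria in \cite{BBP17}. Joint measurements are allowed, and we count copies only, not running time.

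Full tomography \cite{HHJ+17,OW16} gives a tester with $O(n^{2k}/\epsilon^2)$ copies. The only earlier lower bound that we know of is $\Omega(\sqrt n)$, inherited from the classical case.

\subsubsection{Upper bound}
\begin{Thm}\label{thm: upper}
For $0<\epsilon\le1$, every normalized $k$-player game with at most $n$ strategies per player has an $\epsilon$-tester that uses $O(n(n+\log k)/\epsilon^2)$ copies.
\end{Thm}

The classical proof takes a union bound over the $n^n$ deviations of a player. A quantum deviation is a measurement with about $n^3$ real parameters, and we avoid enumerating these. The equilibrium condition consists of one matrix inequality for each strategy. We encode each inequality in a state of dimension $4n$ and estimate a square root of that state in operator norm. The resulting errors are all dominated by a single matrix of trace $\epsilon$, so no measurement can add them up to more than $\epsilon$.

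For constant $\epsilon$ the exactness of the accepted equilibria is not essential: $O(n^2+\log k)$ copies distinguish incentive at most $\epsilon'$ from incentive above $\epsilon'+\epsilon$, for any $\epsilon'$ (Proposition \ref{prop: tolerant}).

\subsubsection{Lower bounds}
\begin{Thm}\label{thm: lower}
There is an absolute constant $\epsilon_0>0$ such that the following hold for all sufficiently large $n$.
\begin{enumerate}
\item There is a normalized constant-sum game, with $n$ strategies for Player 1 and at most $2\log_2 n$ for Player 2, in which every $\epsilon$-tester needs $\Omega(n^2/\epsilon^2)$ copies, for all $0<\epsilon\le1/20$. This holds even if Player 2's register is promised to be classical, so that the state is separable.

\item There is a normalized constant-sum $n\times n$ game in which every $\epsilon$-tester needs $\Omega(n^2/\epsilon^2)$ copies, for all $0<\epsilon\le\epsilon_0$. This holds even if the state is promised to be $\ket{\psi(p)}$ for an exact correlated equilibrium $p$ of the game.
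\end{enumerate}
\end{Thm}

One can add players with a single strategy. Hence the worst-case copy complexity is $\Theta(n^2/\epsilon^2)$ whenever $n$ is large, $2\le k\le 2^n$ and $\epsilon\le1/20$.

Part 1 shows that the nearly quadratic gap between classical and quantum testing does not come from entanglement. Part 2 concerns the mapping at the center of \cite{Zha10}. For these states there is an obvious tester, which measures every copy in the computational basis, learns $p$, and computes the incentive. It uses $O(n^2/\epsilon^2)$ copies (Section \ref{sec: pre}). By Part 2, no joint quantum measurement improves on it by more than a constant factor in the worst case.

In both constructions we hide $\Theta(n)$ random directions in Player 1's space and attach a word of length $\Theta(\log n)$ to each. The word describes how its direction is correlated with Player 2's move. Player 1 may bet on any word of a fixed linear code. If the hidden words are codewords, she profits by finding a direction and betting on its word. If they lie in a distant coset, no bet is profitable. The code and the coset look the same on any $r=\Theta(\log n)$ coordinates. With a small constant times $n^2/\epsilon^2$ copies, the terms of order $t$ in the tester's state decay exponentially in $t$. So each word changes that state by only $O(n^{-2})$, and we can replace the words one at a time.

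\subsection{More related work}
Wei and Zhang \cite{WZ11} characterized QCE by matrix inequalities, which are also the optimality conditions for state discrimination \cite{Hol73,YKL75}. Our tester checks these inequalities. Sarkar \cite{Sar26} studies learning dynamics that reach approximate QCE, and computes the incentive of a state with a known description by a semidefinite program.

The closest lower bounds are recent ones for estimating the spectrum of a $d$-dimensional state and related quantities. Fanizza, O'Donnell and Wadhwa \cite{FOW26} proved $\Omega(d^{2-\gamma})$ for every $\gamma>0$, and Wang \cite{Wan26} proved $\Omega(d^2/\log^4d)$ at small constant accuracy. Spectrum estimation at constant accuracy takes only $o(d^2)$ copies \cite{PSTW26,BST26}, so a reduction from that problem in dimension $O(n)$ cannot give Theorem \ref{thm: lower}. Matching low moments is a standard route to such bounds, going back to classical work such as \cite{VV11}. Random pure states with moment-matched weights appear, for example, in \cite{Zen26}. Here we replace scalar weights by words, which lets us match $\Theta(\log n)$ moments while keeping a constant gap. Bounded independence has long been used for query lower bounds in property testing \cite{BHR05,BFNR08}.

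The upper bound uses the random purification channel of Tang, Wright and Zhandry \cite{TWZ25}. The idea of following it with Hayashi's measurement \cite{Hay98} is due to Pelecanos, Spilecki, Tang and Wright \cite{PSTW25}. We run many tests on the same copies by a simple form of the quantum OR bound of Harrow, Lin and Montanaro \cite{HLM17}.

\subsection*{Organization}
Section \ref{sec: pre} fixes notation and recalls the equilibrium condition. Section \ref{sec: upper} proves Theorem \ref{thm: upper}, and Section \ref{sec: lower} proves Theorem \ref{thm: lower}. Section \ref{sec: open} lists some open problems.

\section{Preliminaries and notation}\label{sec: pre}
We write $\|X\|$, $\|X\|_F$ and $\|X\|_1$ for the operator, Frobenius and trace norms. For a square matrix, $\re X=(X+X^\dagger)/2$.

\subsection{Quantum equilibria}
Player $i$ has a strategy set $S_i$, a utility function $u_i$, and the space $H_i=\mbC^{S_i}$. Her payoff on a state $\rho$ of $H=\bigotimes_iH_i$ is $u_i(\rho)=\sum_s\bra s\rho\ket s u_i(s)$.

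\begin{Def}[\cite{Zha10}]
The \emph{incentive} $\inc(\rho)$ is the maximum of $u_i(\Phi_i(\rho))-u_i(\rho)$ over all players $i$ and all quantum channels $\Phi_i$ on $H_i$. The state is a QCE if $\inc(\rho)=0$, and an $\epsilon$-QCE if $\inc(\rho)\le\epsilon$.
\end{Def}

Fix a player. Let $c$ range over her strategies and $j$ over the joint strategies of the others, and let $a_{cj}$ be her payoff. Define the following matrices on her space:
\begin{equation}\label{eq: B}
\rho_j=(I\otimes\bra j)\rho(I\otimes\ket j),\qquad D_j=\sum_ca_{cj}\ket c\bra c,\qquad B_c=\sum_ja_{cj}\rho_j-\re\sum_j\rho_jD_j .
\end{equation}
A channel followed by the measurement in the computational basis is a POVM $\{E_c\}$, and every POVM with these outcomes arises in this way. Her honest payoff is $\tr\sum_j\rho_jD_j$, so her gain from the POVM is $\sum_c\tr(E_cB_c)$.

\begin{Fact}[\cite{WZ11}]\label{fact: WZ}
The player has no profitable deviation if and only if $B_c\preceq0$ for all $c$.
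\end{Fact}
\begin{proof}
Sufficiency is clear. For necessity let $R_c=\sum_ja_{cj}\rho_j$. If the measurement in the computational basis is optimal, semidefinite duality gives a Hermitian $Y$ with $Y\succeq R_c$ for all $c$ and $\tr Y=\sum_c\bra cR_c\ket c$. Then $(Y-R_c)\ket c=0$ for each $c$. Hence $Y=\sum_cR_c\ket c\bra c=\sum_j\rho_jD_j$ and $B_c=R_c-Y\preceq0$.
\end{proof}

The gain from a fixed deviation is the expectation of an observable of norm at most $1$. Therefore
\begin{equation}\label{eq: lip}
|\inc(\rho)-\inc(\rho')|\le\|\rho-\rho'\|_1 .
\end{equation}
This justifies the obvious tester for superpositions. The empirical distribution $\hat p$ of $T$ samples from a distribution $p$ on $n^2$ points satisfies
\[
\av\big\|\ket{\psi(\hat p)}-\ket{\psi(p)}\big\|^2\le\sum_{s:\,p(s)>0}\frac{\av(\hat p(s)-p(s))^2}{p(s)}\le \frac{n^2}T .
\]
So $O(n^2/\epsilon^2)$ samples determine the incentive of $\ket{\psi(p)}$ within $\epsilon/3$, with probability at least $2/3$.

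\subsection{Norms and concentration}
For a positive definite state $\omega$ and Hermitian $X,X'$, let
\[
\langle X,X'\rangle_\omega=\tr(\omega^{-1/2}X\omega^{-1/2}X').
\]
This is the inner product behind a quantum $\chi^2$-divergence \cite{TKR+10}. It is multiplicative under tensor products, and $\langle\omega,X\rangle_\omega=\tr X$. H\"older's inequality, applied to $X=\omega^{1/4}(\omega^{-1/4}X\omega^{-1/4})\omega^{1/4}$, gives
\begin{equation}\label{eq: chi}
\|X\|_1\le\|X\|_\omega .
\end{equation}

We use the following standard facts; see \cite{Ver18}.
\begin{Fact}\label{fact: conc}
\begin{enumerate}
\item[(a)] The unit sphere of $\mbR^N$ has a $1/4$-net of size at most $9^N$, and that of $\mbC^N$ has one of size at most $9^{2N}$. With maxima taken over such nets, $\|A\|\le\frac43\max_\xi\|A\xi\|$ and $\|A\|\le2\max_{\xi,\zeta}|\xi^\dagger A\zeta|$.
\item[(b)] Let $f$ be $\beta$-Lipschitz on $[-1,1]^N$ in the Euclidean norm. Under the uniform distribution, $|f-\av f|>t$ has probability at most $2e^{-t^2/(2\beta^2)}$.
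\item[(c)] Let $A$ have at most $2d$ rows and at most $2d$ columns, and independent mean-zero entries in $[-2,2]$. Then $\|A\|\le18\sqrt d$ except with probability $2e^{-d}$.
\end{enumerate}
\end{Fact}
Part (b) is Gaussian concentration, since a uniform variable on $[-1,1]$ is a $1$-Lipschitz function of a standard Gaussian. Part (c) follows from (a) and Hoeffding's inequality.

\section{Testing a quantum correlated equilibrium}\label{sec: upper}
We build one test for each pair of a player and a strategy, and then combine the tests. Until they are combined, we fix a player and let $n$ denote her own number of strategies.

\subsection{From one inequality to one small state}
For a strategy $c$, consider the channel that measures $j$, applies the isometry
\[
V_{cj}=\frac1{\sqrt3}\begin{bmatrix}I\\ a_{cj}I\\ D_j\\ \big((2-a_{cj}^2)I-D_j^2\big)^{1/2}\end{bmatrix}
\]
to the player's register, and discards $j$. It maps $\rho$ to the state $\sigma_c=\sum_jV_{cj}\rho_jV_{cj}^\dagger$ on $\mbC^{4n}$.

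For a $4n\times4n$ matrix $M$ with block rows $M_1,\ldots,M_4$, put $B(M)=\re\big(M_1(M_2-M_3)^\dagger\big)$. If $MM^\dagger=\sigma_c$, then reading off the blocks of $\sigma_c$ gives
\begin{equation}\label{eq: blocks}
B(M)=B_c/3,\qquad M_hM_h^\dagger\preceq\tau:=\frac13\sum_j(\rho_j+D_j\rho_jD_j)\quad\text{for }h=1,2,3 .
\end{equation}
Note that $\tr\tau\le2/3$, and that $\tau$ does not depend on $c$. The latter is the reason for keeping $a_{cj}I$ and $D_j$ in separate blocks.

Let $\xi=\epsilon/(16\sqrt n)$. Call $c$ \emph{harmless} if there are $M,M'$ with $MM^\dagger=\sigma_c$, $\|M-M'\|\le\xi$ and $B(M')\preceq0$.

\begin{Lem}\label{lem: robust}
If all strategies of the player are harmless, she cannot gain more than $\epsilon$.
\end{Lem}
\begin{proof}
Fix $c$, the corresponding $M,M'$, and a unit vector $v$. Expanding $B(M')$ around $M$ and using Eq.~\eqref{eq: blocks},
\begin{align*}
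\tfrac13v^\dagger B_cv&\le v^\dagger\big(B(M)-B(M')\big)v\le\xi\|(M_2-M_3)^\dagger v\|+2\xi\|M_1^\dagger v\|+2\xi^2\\
&\le4\xi\sqrt{v^\dagger\tau v}+2\xi^2\le\frac\epsilon8\Big(v^\dagger\tau v+\frac2n\Big).
\end{align*}
Thus $B_c\preceq\frac{3\epsilon}8(\tau+2I/n)$ for every $c$. For any POVM it follows that $\sum_c\tr(E_cB_c)\le\frac{3\epsilon}8(\frac23+2)=\epsilon$.
\end{proof}

\subsection{Estimating a square root in operator norm}
We identify vectors in $\mbC^N\otimes\mbC^N$ with $N\times N$ matrices. The purifications of a state $\sigma$ on $\mbC^N$ are then the matrices $M$ with $MM^\dagger=\sigma$.

\begin{Thm}[\cite{TWZ25}; see also {\cite[Theorem 1.1]{PSTW25}}]\label{thm: purify}
For all $N$ and $T$ there is a channel that maps $\sigma^{\otimes T}$ to $\av\,(\ket M\bra M)^{\otimes T}$ for every state $\sigma$ on $\mbC^N$, where $\ket M\in\mbC^N\otimes\mbC^N$ is a uniformly random purification of $\sigma$.
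\end{Thm}

\begin{Lem}\label{lem: tomo}
Let $N\ge2$ and $0<\delta\le1/2$. There is a measurement on $T$ copies of a state $\sigma$ on $\mbC^N$ whose outcome is a matrix $\hat M$ with the following property. Except with probability $9^{4N}e^{-T\delta^2/(4N)}$, there are $\kappa\in[1/2,1]$ and $M$ with $MM^\dagger=\sigma$ and $\|\hat M-\kappa M\|\le\delta/\sqrt N$.
\end{Lem}
\begin{proof}
Apply Theorem \ref{thm: purify} and condition on $M$. Then apply Hayashi's POVM on the symmetric subspace, whose elements are proportional to $(\ket{\hat M}\bra{\hat M})^{\otimes T}$ for unit vectors $\ket{\hat M}$. The outcome has density proportional to $|\qip M{\hat M}|^{2T}$ on the unit sphere. In any orthonormal basis starting with $\ket M$, the squared moduli of its coordinates therefore have the Dirichlet distribution with parameters $(T+1,1,\ldots,1)$. So for any fixed $\ket X\perp\ket M$ of norm at most $1$, and $0\le t\le 1$,
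\[
\Pr\big[|\qip X{\hat M}|^2>t\big]\le(1-t)^{T+N^2-1}\le e^{-Tt}.
\]

Let $G=\hat M-\qip M{\hat M}M$. For unit vectors $v,w$ we have $v^\dagger Gw=\qip X{\hat M}$, where $X$ is the component of $vw^\dagger$ orthogonal to $M$. Take $t=\delta^2/(4N)$ and use Fact \ref{fact: conc}(a). This gives $\|G\|\le\delta/\sqrt N$ except with the stated probability. In that event $\kappa=|\qip M{\hat M}|$ satisfies $1-\kappa^2=\|G\|_F^2\le\delta^2$, so $\kappa\ge1/2$. Finally, absorb the phase of $\qip M{\hat M}$ into $M$.
\end{proof}

\subsection{Running all tests on the same copies}
\begin{Lem}[cf.\ \cite{HLM17}]\label{lem: or}
Let $0\preceq Q_1,\ldots,Q_K\preceq I$ and $\pi=1/(300K)$. There is a projector $\Pi$ such that for every state $\omega$:
\begin{enumerate}
\item if $\tr(Q_t\omega)\le\pi$ for all $t$, then $\tr(\Pi\omega)\le1/3$;
\item if $\tr(Q_t\omega)\ge1-\pi$ for some $t$, then $\tr(\Pi\omega)\ge2/3$.
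\end{enumerate}
\end{Lem}
\begin{proof}
Let $\Pi$ project onto the eigenspaces of $Q=\sum_tQ_t$ with eigenvalue at least $1/100$. The first claim follows from $\Pi\preceq100Q$. For the second, $Q_t\preceq Q$ gives $\|Q_t^{1/2}(I-\Pi)\|\le1/10$. Hence
\[
\sqrt{1-\pi}\le\|Q_t^{1/2}\omega^{1/2}\|_F\le\|\Pi\omega^{1/2}\|_F+1/10=\sqrt{\tr(\Pi\omega)}+1/10,
\]
which implies the claim.
\end{proof}

\begin{proof}\textbf{of Theorem \ref{thm: upper}.}
The test for a strategy $c$ converts the copies of $\rho$ into copies of $\sigma_c$, and applies Lemma \ref{lem: tomo} with $N=4n$ and $\delta=\epsilon/32$. Note that $\delta/\sqrt N=\xi/4$. The test accepts if there is a matrix $M''$ with $\|M''-\hat M\|\le\xi/4$ and $B(M'')\preceq0$.

Suppose that the estimate succeeds. If $\rho$ is a QCE, then by Fact \ref{fact: WZ} the test accepts, with $M''=\kappa M$. Conversely, if the test accepts, then $M'=M''/\kappa$ is within $\xi$ of $M$, so $c$ is harmless. By Lemma \ref{lem: robust}, a state that is not an $\epsilon$-QCE has a player with a strategy that is not harmless. The test for that strategy rejects whenever its estimate succeeds.

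Now let $n$ again be the common bound on the numbers of strategies. There are at most $kn$ tests, and each estimate fails with probability at most $9^{16n}e^{-T\delta^2/(16n)}$. This is at most $1/(300kn)$ for some $T=O(n(n+\log k)/\epsilon^2)$. Apply Lemma \ref{lem: or} to the rejection operators of the tests, with $\omega=\rho^{\otimes T}$, and reject on outcome $\Pi$.
\end{proof}

\subsection{Tolerant testing}
At the price of a worse dependence on $\epsilon$, one can also accept approximate equilibria.

\begin{Prop}\label{prop: tolerant}
In the setting of Theorem \ref{thm: upper} and for any $\epsilon'\ge0$, one can distinguish $\inc(\rho)\le\epsilon'$ from $\inc(\rho)>\epsilon'+\epsilon$, with success probability at least $2/3$, using $O(n^2\epsilon^{-4}\log(2/\epsilon)+\epsilon^{-2}\log k)$ copies.
\end{Prop}
\begin{proof}
We use the sparsification theorem of \cite{CHS16}. For finitely many positive semidefinite matrices $A_t$ of order $O(n)$ with sum $A$, and $0<\delta<1$, it gives weights $y_t\ge0$, at most $N=O(n/\delta^2)$ of them nonzero, with $A/(1+\delta)\preceq\sum_ty_tA_t\preceq A$. The complex case follows from the real one by doubling the order.

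Take $\delta=\epsilon/6$. Split an optimal POVM of a player into rank-one terms $v_tv_t^\dagger$, where term $t$ has outcome $c_t$ and contributes $p_t\ge0$ to her payoff. Sparsify the matrices $v_tv_t^\dagger\oplus p_t$. The surviving vectors $\sqrt{y_t}v_t$, padded with zero vectors, are the $N$ columns of a matrix $V$ with $\|V\|\le1$. The observable
\[
O=\sum_j\big(V\diag(a_{c_1j},\ldots,a_{c_Nj})V^\dagger-D_j\big)\otimes\ket j\bra j
\]
has norm at most $1$, and its expectation is at least her best gain minus $\delta$. Conversely, for any $V$ with $\|V\|\le1$ and any labels $c_t$, the expectation is at most her best gain, because payoffs are nonnegative.

Restrict $V$ to a $\delta$-net of the operator norm ball, of size at most $(3/\delta)^{2nN}$. This loses at most another $2\delta$. We obtain $K\le kn^N(3/\delta)^{2nN}$ observables, independent of $\rho$, whose largest expectation lies in $[\inc(\rho)-\epsilon/2,\inc(\rho)]$. Test each by measuring it on every copy and comparing the mean with $\epsilon'+\epsilon/4$. By Hoeffding's inequality, $O(\epsilon^{-2}\log K)$ copies suffice for Lemma \ref{lem: or} to apply.
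\end{proof}

\section{Matching lower bounds}\label{sec: lower}

\subsection{Betting games and codes}
Both parts of Theorem \ref{thm: lower} use games of the following form. Player 1 can \emph{pass} in several ways, or make a \emph{bet} $c$ from a set $\mcC$. Every pass pays her $1/2$. Bet $c$ pays $(1+g_{cj})/2$ against strategy $j$ of Player 2, where $g_{cj}\in\{-1,0,1\}$. The two payoffs always sum to $1$.

In all our states, Player 1's register is supported on the passes. Player 2 then gets $1/2$ whatever he does. With $\rho_j$ as in Eq.~\eqref{eq: B} and $G_c=\sum_jg_{cj}\rho_j$, we have
\begin{equation}\label{eq: bet}
\inc(\rho)=\max\Big\{\frac12\sum_{c\in\mcC}\tr(E_cG_c):\ E_c\succeq0,\ \sum_{c\in\mcC}E_c\preceq I\Big\}.
\end{equation}
So $\rho$ is a QCE exactly when all $G_c\preceq0$. The diagonal of $\rho$ is a classical correlated equilibrium exactly when no $G_c$ has a positive diagonal entry.

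The bets will be the words of the following code.

\begin{Lem}\label{lem: code}
For every prime $q$ there is $\alpha>0$ such that, for all large $L$, some linear code $\mcC\subseteq\mbF_q^L$ and some $z\in\mbF_q^L$ have the following properties.
\begin{enumerate}
\item Any $r=\lfloor\alpha L\rfloor$ coordinates of a uniformly random codeword are independent and uniform.
\item Every word of $z+\mcC$ agrees with every word of $\mcC$ in at most $3L/(2q)$ coordinates.
\end{enumerate}
\end{Lem}
\begin{proof}
Let $K=\lfloor L/(4q^2\ln q)\rfloor$. A random $K\times L$ matrix over $\mbF_q$ has $r$ linearly dependent columns with probability at most $\binom Lrq^{r-K}$. This is less than $1$ if $\alpha$ is small and $L$ is large. Let $\mcC$ be the row space of a matrix with no such columns.

By Hoeffding's inequality, a random $z$ agrees with a fixed word in more than $3L/(2q)$ coordinates with probability at most $e^{-L/(2q^2)}<q^{-K}$. So some $z$ works for all codewords. By linearity the same holds for every word of $z+\mcC$.
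\end{proof}

Given $q$ and a large $n$, we take $L=\lfloor\log_q(n/2)\rfloor$. Then $|\mcC|\le n/2$ and $r=\Omega(\log n)$. Fix a constant $\lambda=\lambda(q)\in(0,1/2]$ such that $\lambda^r\le n^{-4}$ for all large $n$.

Let $\mu_0$ be the uniform distribution on $z+\mcC$, and $\mu_1$ the uniform distribution on $\mcC$. Every function of at most $r$ coordinates has the same expectation under both. Our states depend on independent words $x_1,\ldots,x_m$. We write $\av_0$ when the words are drawn from $\mu_0$, and $\av_1$ when they are drawn from $\mu_1$.

\begin{Lem}\label{lem: hybrid}
Let a state $\Omega$ be a function of $(x_1,f_1),\ldots,(x_m,f_m)$, where $m\le n$ and the random tuple $(f_1,\ldots,f_m)$ is independent of the words. Suppose that for each $i$, and each fixing of all pairs but the $i$-th, the conditional expectations of $\Omega$ under $x_i\sim\mu_0$ and $x_i\sim\mu_1$ differ by a matrix $X$ with $\|X\|_1^2\le4\sum_{t>r}\lambda^t$. Then $\|\av_0\Omega-\av_1\Omega\|_1\le2/n$.
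\end{Lem}
\begin{proof}
Change the distributions of the words one at a time. By convexity, each step moves the average state by at most $2\lambda^{r/2}\le2n^{-2}$ in trace norm.
\end{proof}

\subsection{Separable states and an opponent with few strategies}
We now prove Part 1 of Theorem \ref{thm: lower}. Take $q=2$ and write words as vectors in $\{\pm1\}^L$. Then $\langle c,x\rangle\le L/2$ whenever $c\in\mcC$ and $x$ is in the coset.

Player 1 has the bets $\mcC$ and $d=n-|\mcC|\ge n/2$ passes. Player 2 has the strategies $(l,b)\in[L]\times\{\pm1\}$ and one more strategy $\bot$. The bets are scored by
\[
g_{c,(l,b)}=bc_l,\qquad g_{c,\bot}=-1 .
\]
Let $\gamma=19\epsilon<1$, $\Lambda=1+\gamma/2$ and $m=\lfloor d/2\rfloor$. Choose Haar-random orthonormal vectors $\ket{v_1},\ldots,\ket{v_m}$ in the span $\mbC^d$ of the passes. The state is $\rho=\sum_j\rho_j\otimes\ket j\bra j$, where
\[
\rho_{(l,b)}=\frac1{2L\Lambda d}\Big(I+\gamma b\sum_{i=1}^mx_{il}\ket{v_i}\bra{v_i}\Big),\qquad\rho_\bot=\frac\gamma{2\Lambda d}I .
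\]
These blocks are positive definite on $\mbC^d$, and their traces sum to $1$. We get
\[
G_c=\frac\gamma{\Lambda d}\Big(\sum_i\frac{\langle c,x_i\rangle}L\ket{v_i}\bra{v_i}-\frac12I\Big).
\]
If all words are in the coset, then $G_c\preceq0$ for every $c$, and $\rho$ is a QCE. If all words are in $\mcC$, take $E_c=\sum_{i:x_i=c}\ket{v_i}\bra{v_i}$ in Eq.~\eqref{eq: bet}. This gives $\inc(\rho)\ge\gamma m/(4\Lambda d)\ge\gamma/18>\epsilon$.

It remains to show that $T\le\lambda d^2/(2\gamma^2)$ copies cannot distinguish the two cases. Fix all pairs $(x_{i'},v_{i'})$ with $i'\ne i$, and write $x=x_i$ and $v=v_i$. Then $v$ is a uniform unit vector in the orthogonal complement of the other vectors, whose dimension is $D\ge d/2$. Write $\rho=\omega+\Delta_{x,v}$, where $\omega$ is the state with the $i$-th summand removed and
\[
\Delta_{x,v}=\frac\gamma{2L\Lambda d}\ket v\bra v\otimes\sum_{l,b}bx_l\ket{l,b}\bra{l,b}.
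\]
The matrix $\Delta_{x,v}$ has trace zero. Each block $(l,b)$ of $\omega$ acts on the orthogonal complement as the scalar $1/(2L\Lambda d)$. Hence
\[
\big\langle(\omega+\Delta_{x,v})^{\otimes T},(\omega+\Delta_{x',v'})^{\otimes T}\big\rangle_{\omega^{\otimes T}}=\Big(1+\frac{\gamma^2}{\Lambda d}\cdot\frac{\langle x,x'\rangle}L\cdot|\qip v{v'}|^2\Big)^T .
\]
Let $\nu=\mu_1-\mu_0$ and $X=\sum_x\nu(x)\,\av_v(\omega+\Delta_{x,v})^{\otimes T}$. By Eq.~\eqref{eq: chi}, with $v'$ an independent copy of $v$,
\[
\|X\|_1^2\le\sum_{t=0}^T\binom Tt\Big(\frac{\gamma^2}{\Lambda d}\Big)^t\,\av|\qip v{v'}|^{2t}\sum_{x,x'}\nu(x)\nu(x')\Big(\frac{\langle x,x'\rangle}L\Big)^t .
\]
The inner sum is at most $4$ in absolute value. It vanishes for $t\le r$, since $\langle x,x'\rangle^t$ is a sum of functions of at most $t$ coordinates of $x$. Also $\av|\qip v{v'}|^{2t}=\binom{D+t-1}t^{-1}\le t!/D^t$. Therefore
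\[
\|X\|_1^2\le4\sum_{t>r}\Big(\frac{T\gamma^2}{dD}\Big)^t\le4\sum_{t>r}\lambda^t .
\]
By Lemma \ref{lem: hybrid}, $\|\av_0\rho^{\otimes T}-\av_1\rho^{\otimes T}\|_1\le2/n$. A tester would accept these two mixtures with probabilities differing by at least $1/3$. So it needs more than $\lambda d^2/(2\gamma^2)=\Omega(n^2/\epsilon^2)$ copies, and Part 1 is proved.

\subsection{Superpositions of correlated equilibria}
The last proof relied on a background state $\omega$ of full rank, which a pure state does not offer. For Part 2 we encode a random sign matrix in the amplitudes. Copies of the state can be simulated from one qubit for each sign, and averaging over the signs makes these qubits mixed. The hidden directions are then planted in the biases of the signs.

\subsubsection{The game and the states}
Fix a prime $q\ge2040^2$; we make no attempt to optimize constants. Put $\epsilon_0=1/(2000q^2)$ and $\gamma=\epsilon/\epsilon_0\le1$. Let $d$ be the largest multiple of $qL$ with $(4q+2)d\le n$, and let $m=d/q$. Both are $\Theta(n)$. Fix a map $l:[d]\to[L]$ that takes each value $d/L$ times.

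Player 1 has the bets $\mcC$ and $2d$ passes, which span $\mbC^d\oplus\mbC^d$. Player 2 has $2d$ \emph{penalty} strategies $j\in[2d]$, for which $g_{cj}=-1$. He also has $4qd$ strategies
\[
j=(a,b,\sigma,\tau)\in[d]\times\mbF_q\times\{\pm1\}\times\{0,1\},\qquad g_{cj}=\sigma(2\tau-1)\,[b=c_{l(a)}],
\]
where a condition in brackets denotes its indicator. To make the game $n\times n$, add passes and penalty strategies on which all amplitudes are zero.

Let $Z=(Z_e)$ be an array of signs indexed by $e=(h,a,b)\in[d]\times[d]\times\mbF_q$. Write $Z_{\cdot ab}\in\mbR^d$ for its columns. For a word $c$, let $Z^c$ be the $d\times d$ matrix whose column $a$ is $Z_{\cdot ab}$ with $b=c_{l(a)}$. With $\one$ the all-one vector, define
\[
\ket{\psi_{(a,b,\sigma,\tau)}}=\tau\ket a\oplus\frac{\one+\sigma\gamma Z_{\cdot ab}}{\sqrt d},\qquad\ket{\psi_j}=10\sqrt\gamma\,\ket j\quad\text{for }j\in[2d].
\]
The state is $\ket{\Psi_Z}=\Lambda^{-1/2}\sum_j\ket{\psi_j}\ket j$. Here $\Lambda=(6+4\gamma^2)qd+200\gamma d$ does not depend on $Z$, and $6qd\le\Lambda\le11qd$. All amplitudes are nonnegative, so $\ket{\Psi_Z}=\ket{\psi(p_Z)}$ for a distribution $p_Z$.

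In $G_c=\Lambda^{-1}\sum_jg_{cj}\ket{\psi_j}\bra{\psi_j}$, consider the terms that are not penalties. The sum over $\tau$ cancels their lower right block. The sum over $\sigma$ cancels their upper left block and the terms containing $\one$. Together with the penalties, this leaves
\begin{equation}\label{eq: G}
G_c=\frac{2\gamma}\Lambda\left(\frac1{\sqrt d}\begin{bmatrix}0&(Z^c)^{\mathsf T}\\ Z^c&0\end{bmatrix}-50I\right).
\end{equation}
The diagonal is negative, so \emph{$p_Z$ is a correlated equilibrium for every $Z$}. Its superposition is a QCE exactly when $\|Z^c\|\le50\sqrt d$ for all $c\in\mcC$.

\subsubsection{Planting the directions}
Independently of the words, choose independent uniform vectors $v_1,w_1,\ldots,v_m,w_m\in[-1,1]^d$. For $e=(h,a,b)$ put
\begin{equation}\label{eq: theta}
y_{ie}=v_{ih}w_{ia}\,[x_{i,l(a)}=b],\qquad\theta_e=\frac14\im\prod_{i=1}^m\Big(1+\frac{\ii\,y_{ie}}{\sqrt m}\Big),
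\end{equation}
where $\ii=\sqrt{-1}$. Every partial product has modulus at most $(1+1/m)^{m/2}<2$, so $|\theta_e|\le1/2$. Given all these variables, choose the signs $Z_e$ independently with means $\theta_e$.

The expression for $\theta_e$ is a Riesz product, a classical device of harmonic analysis (see \cite{Ble14}). It serves as a bounded substitute for $\sum_iy_{ie}/(4\sqrt m)$ that is still affine in each $y_{ie}$.

\begin{Lem}\label{lem: yes}
If all words lie in $z+\mcC$, then $\ket{\Psi_Z}$ is a QCE with probability $1-o(1)$.
\end{Lem}
\begin{proof}
Fix the words and a bet $c$. Let $W$ be the $d\times m$ matrix with entries $W_{ai}=w_{ia}[x_{i,l(a)}=c_{l(a)}]$. By Lemma \ref{lem: code}, at most $3d/(2q)=3m/2$ of the indicators in each column are nonzero. So for a unit vector $\xi\in\mbR^m$ we have $\av\|W\xi\|^2\le m/2$. The function $\|W\xi\|$ is $1$-Lipschitz in the variables $w_{ia}$. By Fact \ref{fact: conc}(b), it exceeds $4\sqrt m$ with probability at most $2e^{-9m/2}$. By Fact \ref{fact: conc}(a), $\|W\|\le6\sqrt m$ except with probability $2e^{-m}$. Fix $w_1,\ldots,w_m$ for which this bound holds.

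Let $\Theta^c$ be formed from $\theta$ as $Z^c$ is from $Z$. Its row $h$ is $F(v_{1h},\ldots,v_{mh})$, where $F:[-1,1]^m\to\mbR^d$ is given by
\[
F_a(t)=\tfrac14\im P_a(t),\qquad P_a(t)=\prod_i\big(1+\ii\,t_iW_{ai}/\sqrt m\big).
\]
Differentiating gives
\[
\frac{\partial P_a}{\partial t_i}=P_a\cdot\Big(\frac{\ii\,W_{ai}}{\sqrt m}+R_{ai}\Big),\qquad R_{ai}=\frac{t_iW_{ai}^2/m}{1+\ii\,t_iW_{ai}/\sqrt m}.
\]
The matrix $R$ has at most $3m^2/2$ nonzero entries, each of modulus at most $1/m$, so $\|R\|\le2$. Since $|P_a|\le2$, the Jacobian of $F$ has norm at most $\frac14\cdot2\cdot(6+2)=4$. Moreover $F$ is odd.

It follows that for unit vectors $\xi,\zeta\in\mbR^d$, the quantity $\xi^{\mathsf T}\Theta^c\zeta$ is a $4$-Lipschitz function of the variables $v_{ih}$ with mean zero. Its absolute value exceeds $16\sqrt d$ with probability at most $2e^{-8d}$. By Fact \ref{fact: conc}(a), $\|\Theta^c\|\le32\sqrt d$ except with probability $2e^{-d}$.

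Finally, given $\theta$, Fact \ref{fact: conc}(c) gives $\|Z^c-\Theta^c\|\le18\sqrt d$ except with probability $2e^{-d}$. So $\|Z^c\|\le50\sqrt d$ except with probability $6e^{-m}$. A union bound over the at most $n$ bets completes the proof.
\end{proof}

\begin{Lem}\label{lem: no}
If all words lie in $\mcC$, then the incentive of $\ket{\Psi_Z}$ exceeds $\epsilon$ with probability $1-o(1)$.
\end{Lem}
\begin{proof}
Fix the words, and let
\[
\Sigma=\sum_iv_i^{\mathsf T}Z^{x_i}w_i=\sum_eZ_e\sum_iy_{ie}.
\]
For fixed $e$, the variables $y_{1e},\ldots,y_{me}$ are independent with mean zero. So Eq.~\eqref{eq: theta} gives
\[
\av[Z_ey_{ie}]=\av[\theta_ey_{ie}]=\frac{\av y_{ie}^2}{4\sqrt m}=\frac{[x_{i,l(a)}=b]}{36\sqrt m},
\]
and $\av\Sigma=\sqrt m\,d^2/36$.

Each of the $qd^2$ terms $Z_e\sum_iy_{ie}$ has second moment at most $m$. Two such terms are independent unless their indices share $h$ or share $a$. Thus the variance of $\Sigma$ is at most $2q^2d^3m$. By Chebyshev's inequality, $\Sigma\ge\sqrt m\,d^2/40$ with probability $1-o(1)$. In that event
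\[
\Sigma/\sqrt d\ge md\sqrt q/40\ge51md .
\]

Let $f_i=w_i\oplus v_i$, so that $\|f_i\|^2\le2d$. By Fact \ref{fact: conc}(c), $\sum_if_if_i^{\mathsf T}\preceq324d\,I$ with probability $1-o(1)$. We may then use $E_c=\sum_{i:x_i=c}f_if_i^{\mathsf T}/(324d)$ in Eq.~\eqref{eq: bet}. By Eq.~\eqref{eq: G}, the gain is
\[
\frac\gamma{324d\Lambda}\Big(\frac{2\Sigma}{\sqrt d}-50\sum_i\|f_i\|^2\Big)\ge\frac{2\gamma m}{324\Lambda}\ge\frac\gamma{1782q^2},
\]
which is larger than $\epsilon$.
\end{proof}

\subsubsection{From copies to independent qubits}
For $0<\eta<1/2$, let $\ket{\phi_{\pm1}}=\sqrt{1-\eta}\ket0\pm\sqrt\eta\ket1$ and $\ket{\Phi_Z}=\bigotimes_e\ket{\phi_{Z_e}}$. The next lemma is Poissonization, in the form familiar from coherent states (see, for example, \cite{AL14}).

\begin{Lem}\label{lem: poisson}
For every $T\ge1$ there are $\eta\le T\gamma^2/d^2$ in $(0,1/2)$ and an operation, independent of $Z$, that turns $\ket{\Phi_Z}$ into $\ket{\Psi_Z}^{\otimes T}$ with probability at least $1-2/T$.
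\end{Lem}
\begin{proof}
Each sign occurs in four amplitudes, and flipping it changes each of them by $2\gamma/\sqrt{d\Lambda}$. Since the states are real unit vectors,
\[
\qip{\Psi_Z}{\Psi_{Z'}}=1-\frac{8\gamma^2}{d\Lambda}\dist(Z,Z'),
\]
where $\dist$ is the Hamming distance. Define $\eta$ by $1-2\eta=e^{-16T\gamma^2/(d\Lambda)}$. Then $\eta\le8T\gamma^2/(d\Lambda)\le T\gamma^2/d^2$. The vectors
\[
\bigoplus_{t\ge0}\sqrt{e^{-2T}(2T)^t/t!}\ \ket{\Psi_Z}^{\otimes t}
\]
have pairwise inner products $(1-2\eta)^{\dist(Z,Z')}$, and so do the vectors $\ket{\Phi_Z}$. Hence one isometry maps the latter family to the former. Apply it, measure $t$, and keep $T$ copies if $t\ge T$. By Chebyshev's inequality, $t<T$ has probability at most $2/T$.
\end{proof}

\begin{Lem}\label{lem: close}
If $q^2\sqrt\eta\le\lambda$, then $\big\|\av_0\ket{\Phi_Z}\bra{\Phi_Z}-\av_1\ket{\Phi_Z}\bra{\Phi_Z}\big\|_1\le2/n$.
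\end{Lem}
\begin{proof}
Averaging over $Z$ for given $\theta$ yields the state $\Omega=\bigotimes_e\omega(\theta_e)$, where
\[
\omega(\theta)=\begin{bmatrix}1-\eta&0\\0&\eta\end{bmatrix}+\theta\Delta,\qquad\Delta=\sqrt{\eta(1-\eta)}\begin{bmatrix}0&1\\1&0\end{bmatrix}.
\]
For $|\theta|\le1/2$ we have $\omega(\theta)=\frac12\omega(0)+\frac12\omega(2\theta)\succeq\frac12\omega(0)$, and hence $\omega(\theta)^{-1/2}\preceq\sqrt2\,\omega(0)^{-1/2}$. Since $\tr(A\Delta A\Delta)$ is monotone in $A\succeq0$,
\begin{equation}\label{eq: qubit}
\|\Delta\|^2_{\omega(\theta)}\le2\|\Delta\|^2_{\omega(0)}=4\sqrt{\eta(1-\eta)}\le4\sqrt\eta .
\end{equation}

We check the hypothesis of Lemma \ref{lem: hybrid}, with $f_i=w_i\oplus v_i$. Fix all pairs but the $i$-th, and drop the index $i$. By Eq.~\eqref{eq: theta}, $\theta_e=\bar\theta_e+\delta_ey_e$, where $\bar\theta_e$ and $\delta_e$ are now constants with $|\bar\theta_e|\le1/2$ and $|\delta_e|\le1/(2\sqrt m)$. Let $\omega=\bigotimes_e\omega(\bar\theta_e)$. Expanding over sets $J$ of indices $e$,
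\[
\Omega=\sum_Jy_J\Delta_J,\qquad y_J=\prod_{e\in J}y_e,\qquad\Delta_J=\bigotimes_{e\in J}\delta_e\Delta\otimes\bigotimes_{e\notin J}\omega(\bar\theta_e).
\]
Because $\tr\Delta=0$, the matrices $\Delta_J$ are orthogonal under $\langle\cdot,\cdot\rangle_\omega$. By Eq.~\eqref{eq: qubit}, $\|\Delta_J\|_\omega^2\le(\sqrt\eta/m)^{|J|}$. So by Eq.~\eqref{eq: chi}, the difference $X$ of the two conditional expectations satisfies
\[
\|X\|_1^2\le\sum_J(\sqrt\eta/m)^{|J|}\,(\av_1y_J-\av_0y_J)^2 .
\]

Put $\tilde y_e=v_hw_a$ and $\tilde y_J=\prod_{e\in J}\tilde y_e$. Then $y_J$ is $\tilde y_J$ times a $\{0,1\}$-valued function of at most $|J|$ coordinates of $x$. Hence $\av_1y_J-\av_0y_J$ vanishes for $|J|\le r$, and its absolute value is always at most $|\av\tilde y_J|$. With $v'$ an independent copy of $v$,
\[
\sum_{|J|=t}(\av\tilde y_J)^2\le\frac1{t!}\sum_{e_1,\ldots,e_t}(\av\,\tilde y_{e_1}\cdots\tilde y_{e_t})^2=\frac{q^t}{t!}\big(\av\langle v,v'\rangle^t\big)^2\le(qd)^t .
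\]
For the last step, $\langle v,v'\rangle$ is a sum of $d$ independent symmetric variables bounded by $1$. Its odd moments vanish. For even $t$, its $t$-th moment is at most the Gaussian one, which is $(t-1)!!\,d^{t/2}\le\sqrt{t!}\,d^{t/2}$.

Since $d/m=q$, we conclude that $\|X\|_1^2\le\sum_{t>r}(q^2\sqrt\eta)^t\le\sum_{t>r}\lambda^t$, as required.
\end{proof}

\begin{proof}\textbf{of Theorem \ref{thm: lower}, Part 2.}
Let $T=\lfloor\lambda^2d^2/(q^4\gamma^2)\rfloor=\Theta(n^2/\epsilon^2)$, and suppose that a tester uses at most $T$ copies. Every $\ket{\Psi_Z}$ satisfies the promise. By Lemmas \ref{lem: yes} and \ref{lem: no}, the tester's acceptance probabilities under $\mu_0$ and $\mu_1$ differ by at least $1/3-o(1)$.

Precede the tester by the operation of Lemma \ref{lem: poisson}. This gives a measurement on $\ket{\Phi_Z}$ whose acceptance probabilities also differ by at least $1/3-o(1)$. But our choice of $T$ gives $q^2\sqrt\eta\le\lambda$, so this contradicts Lemma \ref{lem: close} for large $n$.
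\end{proof}

\section{Concluding remarks and open problems}\label{sec: open}
For large $n\times n$ games and $\epsilon\le 1/20$, we have determined the number of copies needed to test the quantum equilibrium property, up to a constant factor. Several variants are not settled by our arguments.
\begin{enumerate}
\item {\bf (Measurements on single copies)} The tester of Theorem \ref{thm: upper} measures all copies jointly. For the states $\ket{\psi(p)}$ of two players, this is unnecessary. How many copies of a general mixed state are needed if they are measured one at a time?

\item {\bf (Estimating the incentive)} Can the incentive in an $n\times n$ game be estimated within $\epsilon$ from $O(n^2/\epsilon^2)$ copies? Proposition \ref{prop: tolerant} has the right dependence on $n$, but it does not match our lower bound in $\epsilon$.

\item {\bf (Distance to equilibrium)} One may instead ask to reject every state that is $\epsilon$-far in trace norm from all QCE. By Eq.~\eqref{eq: lip} our lower bounds apply to this problem. Our upper bound does not, since a small incentive need not imply a small distance.

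\item {\bf (Smaller opponents)} In Part 1 of Theorem \ref{thm: lower}, Player 2 has $\Theta(\log n)$ strategies. How does the copy complexity depend on his number of strategies below this range?
\end{enumerate}

\end{document}
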